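\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A sharp phase transition for the semi-smooth Newton method on quadratic programs over random simplicial cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The undamped semi-smooth Newton method for convex quadratic programming over a simplicial cone can cycle, yet in reported experiments it solves large random instances in a few steps. We determine when this happens for orthogonally invariant instances with an arbitrary limiting spectrum in a compact subset of $(0,\infty)$. The answer depends on a single spectral parameter $\theta\in(0,1)$ and a universal constant $\theta_c$, with $0.80<\theta_c<0.821$. If $\theta<\theta_c$, the method reaches any fixed accuracy from a random start in a number of steps independent of the dimension $n$, and it finds the exact solution within $5\log\log n$ steps. If $\theta\ge\theta_c$, then for any fixed number of steps the error stays above a constant, and more than a quarter of the coordinates change sign at every step. These statements hold with probability tending to one. Every spectrum with condition number at most $320$ is of the first kind, and some spectra with condition number $420$ are of the second.
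\end{abstract}

\section{Introduction}

The aim of this paper is to decide on which large random quadratic programs over simplicial cones the semi-smooth Newton method needs only a dimension-independent number of iterations.

Barrios, Ferreira and N\'emeth \cite{BFN}, following \cite{FN,Man}, minimize a strictly convex quadratic function over a simplicial cone by applying Newton's method, with full steps, to an equation $(M-I)x^++x+q=0$ with $M$ positive definite. The same iteration is known as the primal-dual active set method \cite{HIK} and the Newton-min algorithm \cite{BG}, and it is the projection heuristic of \cite{ENN}. Convergence is proved in \cite{BFN} when $\|M-I\|<1/2$, which after scaling covers condition numbers below $3$. The norm condition of \cite{GBRS} covers those below $4$. Other sufficient conditions rely on sign patterns or other special structure, see \cite{BBFN,HIK,RR}. Some hypothesis is needed, since the method can cycle for P-matrices \cite{BG} and even for positive definite matrices of order three \cite{ABH,CHR}.

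Experiments give a very different picture. In \cite{BBFN,BFN,ENN} large random problems far outside these hypotheses are solved in a few steps, and the count hardly depends on the dimension. This led the authors of \cite{BFN} to conjecture convergence on a much larger class of problems. In \cite{ENN} no cycle was seen in dimension $30$ or higher, so one might expect failure to be confined to small or specially built examples.

We show that the method has a sharp phase transition (Theorem~\ref{th:main}). Below a universal threshold the observed behavior is a theorem, and this range contains spectra of arbitrarily large condition number. At and above the threshold the method stalls on typical instances, although the condition number stays bounded. We give a variational formula for the threshold. We know of no earlier result that exhibits the second phase or identifies the boundary.

The proof first couples the iterates to a Gaussian sequence. This step adapts the conditioning technique of \cite{Bol} and the use of traceless matrices in orthogonal and vector approximate message passing \cite{Fan,MP,RSF}, with the Haar matrix generated sequentially as in \cite{Lu}. Gaussian limits of this kind for implicit iterations with i.i.d.\ Gaussian data are developed in \cite{CCPV}. The main work is the long-time analysis of the covariances of our sequence. They obey a recursion in two time indices which is not monotone, and we prove that its solution can nevertheless be compared, from both sides, with suitable stationary profiles. Exact termination uses a sign-invariance argument of the kind familiar from the average-case analysis of the simplex method \cite{AM}.

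Section~\ref{sec:not} collects notation and two auxiliary results. Section~\ref{sec:qp} presents the random problem, and states and proves the main theorem. The elementary numerical inequalities used there are verified in Section~\ref{sec:num}. Section~\ref{sec:con} has final remarks.

\subsection{Notations and auxiliary results}\label{sec:not}

The operations $x^+$, $|x|$ and $\sgn(x)$ act on coordinates, and $x_S$ is the restriction of $x$ to an index set $S$. We write $\|\cdot\|$ for the Euclidean, spectral and $L^2$ norms. \emph{With high probability} means with probability tending to one as $n\to\infty$. For random vectors in $\R^n$, $x\simeq y$ means that $\|x-y\|/\sqrt n\to0$ in probability. The letter $L$ denotes constants, independent of $n$ and of the iteration index, that may change from line to line.

\begin{theorem}[{see \cite[Theorem 5.17]{Mec}}]\label{th:conc}
There is an absolute constant $\kappa_0>0$ with the following property. If $n_1,n_2\ge3$ and $f$ is $1$-Lipschitz on $SO(n_1)\times SO(n_2)$ for the Frobenius norm, then under Haar measure $\PP(|f-\E f|>\delta)\le2\exp(-\kappa_0\min\{n_1,n_2\}\delta^2)$ for all $\delta>0$.
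\end{theorem}

For $\rho\in(-1,1]$ we always write $\phi=\arccos\rho$, $s=\sin\phi$ and $t=\tan(\phi/2)$. For $\rho<1$ put
\[
X=\frac{(\alpha+u)(\beta+v)}{2(1+\rho)},\qquad Y=\frac{(\alpha-u)(\beta-v)}{2(1-\rho)},\qquad G=G(\rho;\alpha,u,\beta,v)=s(X+Y),
\]
and put $G=0$ for $\rho=1$. Expanding gives
\begin{equation}\label{eq:G}
G=\frac{\alpha\beta+uv-\rho(\alpha v+u\beta)}{s}
=\alpha\beta s+\frac{(u-\rho\alpha)(v-\rho\beta)}{s}
=uvs+\frac{(\alpha-\rho u)(\beta-\rho v)}{s}.
\end{equation}

\begin{lemma}\label{le:gauss}
Let $p,x,p',y$ be centered and jointly Gaussian, with $\|p\|=\|p'\|=1$. Put
\[
\rho=\E pp',\quad \alpha=\E px,\quad u=\E p'x,\quad \beta=\E p'y,\quad v=\E py,\quad w=\E xy,
\]
and assume $\rho>-1$. Then $\pi\,\E[xy\mathbf 1_{\{pp'<0\}}]=w\phi-G$. If $x=p'$, then $G=vs$. If $\|x\|=\|y\|=1$ and $\rho<1$, then
\begin{equation}\label{eq:psd}
|G|\le s,\qquad |\alpha+u|\le2\cos(\phi/2),\qquad \max\{X-Y,\,-Y\}\le(1+w)/2 .
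\end{equation}
\end{lemma}
\begin{proof}
Let $\rho<1$, and let $e_1,e_2$ be the normalizations of $p+p'$ and $p-p'$. For $x_i=\E xe_i$ and $y_i=\E ye_i$ we have $X=x_1y_1$ and $Y=-x_2y_2$. The event $pp'<0$ has probability $\phi/\pi$. In polar coordinates, the integrals of $e_1^2$, $e_2^2$ and $e_1e_2$ over it are $(\phi-s)/\pi$, $(\phi+s)/\pi$ and $0$. The components of $x,y$ orthogonal to $e_1,e_2$ are independent of $(e_1,e_2)$, and the identity follows. The case $x=p'$ is \eqref{eq:G} with $\alpha=\rho$ and $u=1$. Finally, \eqref{eq:psd} follows from Cauchy--Schwarz, from $x_iy_i\le(x_i+y_i)^2/4$ and from $\|x+y\|^2=2+2w$.
\end{proof}

\section{Quadratic programming over a random simplicial cone}\label{sec:qp}

For each $n$ fix a symmetric positive definite $Q\in\R^{n\times n}$, a nonsingular $A\in\R^{n\times n}$ and a vector $b\neq0$. We assume that the eigenvalues of $A^\top QA$ lie in a compact subset of $(0,\infty)$ independent of $n$, and that their empirical distribution converges weakly to a measure $\mu$ which is not a point mass. The data are otherwise arbitrary.

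\begin{problem}\label{pb:qp}
Let $O$ be a Haar distributed orthogonal matrix. Minimize $\frac12x^\top Qx+x^\top b$ subject to $x\in AO\R^n_+$.
\end{problem}

Define $\gamma>0$ and $\theta\in(0,1)$ by
\begin{equation}\label{eq:theta}
\int\frac{\gamma-\lambda}{\gamma+\lambda}\,d\mu(\lambda)=0,\qquad
\theta=\int\Big(\frac{\gamma-\lambda}{\gamma+\lambda}\Big)^2d\mu(\lambda).
\end{equation}
The first integral increases strictly from $-1$ to $1$ with $\gamma$, so $\gamma$ is unique.

\subsection{The associated semi-smooth equation}

\begin{problem}\label{pb:eq}
With $M=O^\top A^\top QAO$ and $q=O^\top A^\top b$, solve $(M-I)x^++x+q=0$.
\end{problem}

If $x_*$ solves Problem~\ref{pb:eq}, then $AOx_*^+$ solves Problem~\ref{pb:qp}, see \cite[Proposition 1]{BFN}. The semi-smooth Newton method is
\begin{equation}\label{eq:newton}
x_{k+1}=-\big((M-I)P_k+I\big)^{-1}q,\qquad P_k=\diag(\sgn(x_k^+)).
\end{equation}
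We use its standard reformulation as an iteration for an absolute value equation. Put
\[
C=(\gamma I+M)^{-1}(\gamma I-M),\qquad d=-2\gamma(\gamma I+M)^{-1}q,\qquad D_k=2P_k-I .
\]
Then $\sup_n\|C\|<1$, and \eqref{eq:theta} gives $n^{-1}\tr C\to0$ and $n^{-1}\tr C^2\to\theta$.

\begin{proposition}\label{pr:ave}
Problem~\ref{pb:eq} has a unique solution $x_*$. Define $P_*$ and $D_*$ from $x_*$ as above, and put
\[
z_*=(\gamma P_*+I-P_*)x_*,\qquad z_{k+1}=(\gamma P_k+I-P_k)x_{k+1},\qquad E_k=\{i:(D_k)_{ii}\ne(D_*)_{ii}\}.
\]
Then
\begin{equation}\label{eq:ave}
z_*=d+C|z_*|,\qquad z_{k+1}=d+CD_kz_{k+1},
\end{equation}
\begin{equation}\label{eq:err}
\|z_{k+1}-z_*\|+\|x_{k+1}-x_*\|\le L\|(z_*)_{E_k}\|,\qquad \|(z_*)_{E_k}\|\le L\|x_k-x_*\| .
\end{equation}
\end{proposition}
\begin{proof}
Let $P$ be a diagonal projection, $D=2P-I$ and $z=(\gamma P+I-P)x$. The equation $((M-I)P+I)x=-q$ is equivalent to $[(M+\gamma I)+(M-\gamma I)D]z=-2\gamma q$, that is, to $z=d+CDz$. Since $x$ and $z$ have the same signs and $z\mapsto d+C|z|$ is a contraction, existence, uniqueness and \eqref{eq:ave} follow. The first bound in \eqref{eq:err} comes from $z_{k+1}-z_*=(I-CD_k)^{-1}C(D_k-D_*)z_*$. The second holds because $|x_*|\le|x_k-x_*|$ on $E_k$.
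\end{proof}

\subsection{The phase transition of the semi-smooth Newton method}

Our main result is the following.

\begin{theorem}\label{th:main}
There is an absolute constant $\theta_c\in(0.80,\,0.821)$, given by \eqref{eq:tauc} below, with the following property. Let the coordinates of $x_0$ have independent uniform signs, independent of $O$, and let $\{x_k\}$ be generated by \eqref{eq:newton}.
\begin{enumerate}
\item[(i)] If $\theta<\theta_c$, there is $\delta>0$ such that, for each fixed $k\ge1$, with high probability
\[
\|x_k-x_*\|\le\delta^{-1}\exp\big(-\delta(3/2)^k\big)\|x_*\| .
\]
Moreover, with high probability $x_k=x_*$ for all $k\ge5\log\log n$.
\item[(ii)] If $\theta\ge\theta_c$, there is $\delta>0$ such that, for each fixed $k\ge1$, with high probability $\|x_k-x_*\|\ge\delta\|x_*\|$ and the signs of $x_k$ and $x_{k+1}$ differ in more than $n/4$ coordinates.
\end{enumerate}
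\end{theorem}

Thus the number of steps needed to reach a small fixed relative accuracy is bounded in probability if $\theta<\theta_c$, and tends to infinity in probability otherwise.

Multiplying $q$ by a positive number only rescales $x_*$ and $x_1,x_2,\dots$, so we assume that $\|d\|^2=(1-\theta)n$. We put
\[
\tau=\frac{\pi(1-\theta)}{2\theta},\qquad \epsilon=1-\theta=\frac{\tau}{\tau+\pi/2}.
\]

\subsubsection{The Gaussian limit}

Let $Z_{-1},Z_0,Z_1,\dots$ be independent standard Gaussian variables, and let $\mathcal G$ be the closed linear span of $Z_0,Z_1,\dots$. Let $\mathcal H$ be the space of square integrable functions of $Z=(Z_i)_{i\ge-1}$ that are even under $Z\mapsto-Z$. The normalized Hermite products of even degree form an orthonormal basis of $\mathcal H$. Enumerate them as $h_1,h_2,\dots$ so that $h_i$ depends only on $Z_{-1},\dots,Z_{i-1}$, and define a linear isometry $J:\mathcal H\to\mathcal G$ by $Jh_i=Z_i$.

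Put $r_0=Z_{-1}$. By the contraction principle there are unique $r_*,r_1,r_2,\ldots\in\mathcal G$ with
\begin{equation}\label{eq:limit}
r_*=\sqrt\epsilon\,Z_0+\sqrt\theta\,J|r_*|,\qquad r_{k+1}=\sqrt\epsilon\,Z_0+\sqrt\theta\,J\big(\sgn(r_k)r_{k+1}\big).
\end{equation}
All of them have variance one, since the range of $J$ is orthogonal to $Z_0$. Given $n$ independent copies of $Z$ and a function $f$, let $[f]\in\R^n$ be the vector of the $n$ values of $f$.

\begin{lemma}\label{le:couple}
The pair $(O,x_0)$ can be coupled with these copies so that $z_*\simeq[r_*]$ and $z_k\simeq[r_k]$ for each fixed $k\ge1$.
\end{lemma}
\begin{proof}
Give $x_0$ the signs of $[Z_{-1}]$. Write $C=O^\top C_0O$ and $d=O^\top d_0$, with $C_0$ and $d_0$ deterministic. Let $\zeta_1,\zeta_2,\dots$ be further independent standard Gaussian vectors. Apply the Gram--Schmidt process to the first $n$ terms of each of the lists
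\[
[Z_0],\ [h_1],\ [Z_1],\ [h_2],\ [Z_2],\ \dots\qquad\text{and}\qquad
\frac{d_0}{\sqrt\epsilon},\ \zeta_1,\ \frac{C_0\zeta_1}{\sqrt\theta},\ \zeta_2,\ \frac{C_0\zeta_2}{\sqrt\theta},\ \dots
\]
A term in the span of its predecessors is replaced by the first coordinate vector outside that span. This gives orthonormal bases $(e_i)$ and $(e_i')$. Define $O$ by $Oe_i=e_i'$.

Condition on $[Z_{-1}]$ and reveal the two lists one position at a time. At position $i$, one of the two terms is already determined and the other is a fresh Gaussian vector. So one of $e_i,e_i'$ is determined, and the other is uniform on the unit sphere orthogonal to its predecessors. By backward induction on $i$, given the first $i$ positions, $O$ is uniform among the orthogonal matrices with $Oe_j=e_j'$ for $j\le i$. For $i=0$ this says that $O$ is Haar distributed and independent of $[Z_{-1}]$.

The Gram matrix of a fixed initial segment of either list, divided by $n$, tends to the identity in probability. For the first list this is the law of large numbers, because even functions are orthogonal to the $Z_i$. For the second it follows from $\|C_0\|\le1$, $n^{-1}\tr C_0\to0$ and $n^{-1}\tr C_0^2\to\theta$. Hence $d\simeq\sqrt\epsilon[Z_0]$, $O[h_i]\simeq\zeta_i$ and $\sqrt\theta\,O[Z_i]\simeq C_0\zeta_i$. Therefore $C[h_i]\simeq\sqrt\theta[Z_i]$, and approximation in $L^2$ gives
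\[
C[f]\simeq\sqrt\theta\,[Jf]\qquad\text{for each }f\in\mathcal H.
\]
In particular $[r_*]\simeq d+C|[r_*]|$, so $z_*\simeq[r_*]$ because $\sup_n\|C\|<1$. Suppose that $k=0$ or $z_k\simeq[r_k]$. As $r_k$ has no atom at zero, the diagonal of $D_k$ differs from $\sgn[r_k]$ in $o(n)$ places, in probability. By uniform integrability $D_k[r_{k+1}]\simeq[\sgn(r_k)r_{k+1}]$. Thus $(I-CD_k)[r_{k+1}]\simeq d$, and $z_{k+1}\simeq[r_{k+1}]$.
\end{proof}

Put $K_{kl}=\E r_kr_l$ for $k,l\ge1$. Since $r_0$ is independent of $\mathcal G$, we have $K_{1l}=\epsilon$ for $l\ge2$. For $1\le k<l$ apply Lemma~\ref{le:gauss} to $(p,x,p',y)=(r_k,r_{k+1},r_l,r_{l+1})$, so that
\[
\rho=K_{kl},\quad\alpha=K_{k,k+1},\quad u=K_{k+1,l},\quad\beta=K_{l,l+1},\quad v=K_{k,l+1},\quad w=K_{k+1,l+1}.
\]
By \eqref{eq:limit}, $\rho\ge1-2\theta>-1$ and $w=\epsilon+\theta(w-2\E[xy\mathbf 1_{\{pp'<0\}}])$. This is
\begin{equation}\label{eq:cell}
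\tau(1-w)=w\phi-G(\rho;\alpha,u,\beta,v).
\end{equation}
For $l=k+1$ it becomes
\begin{equation}\label{eq:adj}
K_{k+1,k+2}=\Phi(K_{k,k+1},K_{k,k+2}),\qquad\text{where}\quad\Phi(\rho,v)=\frac{\tau+v\sin\phi}{\tau+\phi}.
\end{equation}
The function $\Phi$ is nondecreasing in both variables on $[0,1]^2$.

A \emph{cell} is a tuple $(\rho,\alpha,u,\beta,v,w)$ of correlations of four standard Gaussian variables, arranged as in Lemma~\ref{le:gauss}, that satisfies $\rho\ge0$ and \eqref{eq:cell}. Since $|G|\le s$, the set of cells is compact.

\subsubsection{The threshold}

Put $\tau_0=0.343$. For $a\in[0,1]$ write
\[
\eta=1-a,\qquad\psi=\arccos a,\qquad \ell(a)=a-0.4a\eta,\qquad \bar\ell(a)=\max\{\ell(a),\,a-0.184\eta\},
\]
so that $a^2\le\ell(a)\le\bar\ell(a)\le a$. A \emph{profile} is a sequence $c=(c_j)_{j\ge1}$ with $a=c_1\in(0,1)$ and $c_1\ge c_2\ge\dots\ge\ell(a)$. Its limit is denoted by $c_\infty$. Substituting $K_{k,k+j}=c_j$ in \eqref{eq:adj} and \eqref{eq:cell} and solving for $\tau$ leads to
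\[
\tau_1(c)=\frac{a\psi-c_2\sin\psi}{1-a},\qquad \tau_j(c)=T(a;c_{j-1},c_j,c_{j+1})\quad(j\ge2),
\]
where
\[
T(a;U,W,V)=\frac{W\arccos W-G(W;a,U,a,V)}{1-W}.
\]
A profile is a \emph{$\tau$-barrier} if $\tau_j(c)\ge\tau$ for all $j$. The threshold is
\begin{equation}\label{eq:tauc}
\tau_c=\sup_{c\ \mathrm{profile}}\ \inf_{j\ge1}\tau_j(c),\qquad \theta_c=\frac{\pi}{\pi+2\tau_c}.
\end{equation}
Thus $\theta<\theta_c$ is equivalent to $\tau>\tau_c$.

We need one more function. For $0\le g\le w\le1$ define $0\le\omega_2\le\omega_1\le\pi$ and $H$ by
\begin{equation}\label{eq:H}
\begin{gathered}
\cos\omega_1=\frac{4g}{1+w}-1,\qquad\cos\omega_2=\frac{2w}{1+w},\\
H(w,g)=\frac{1+w}{4}\big[(\omega_1-\omega_2)\cos\omega_2-\sin\omega_1+\sin\omega_2\big].
\end{gathered}
\end{equation}
The next lemma concerns only these explicit functions. It is proved in Section~\ref{sec:num}.

\begin{lemma}\label{le:num}
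Let $0\le a<1$.
\begin{enumerate}
\item[(a)] If $a\psi-c_2\sin\psi\ge\tau_0(1-a)$, then $c_2\le a-0.184\eta$.
\item[(b)] $T(a;\ell(a),\ell(a),\ell(a))<\tau_0$.
\item[(c)] $H(\bar\ell(a),a\ell(a))<\tau_0(1-\bar\ell(a))$.
\item[(d)] The profile $c^\circ=(0.63,\,0.5577,\,0.544,\,0.544,\dots)$ is a $\tau_0$-barrier. If $0<a\le1/2$, the profile with $c_1=a$ and $c_j=a-a\eta/3$ for $j\ge2$ is a $0.58a$-barrier.
\item[(e)] We have $\tau_0\le\tau_c<0.392$, and there is a $\tau_c$-barrier with $0.46\le c_1\le0.68$.
\end{enumerate}
\end{lemma}

We first show that if the Gaussian sequence does not settle down, then a barrier exists.

\begin{lemma}\label{le:pos}
If $\tau\ge\tau_0$, then $K_{kl}\ge0$ for all $k,l$.
\end{lemma}
\begin{proof}
Suppose that this holds for indices up to $l$, and that $w=\min_{i\le l}K_{i,l+1}<0$. Since $K_{1,l+1}>0$, this $w$ belongs to a cell with $\alpha,u\ge0$, $\beta,v\ge w$ and $\rho<1$. We have $\beta+v\ge|\beta-v|+2w$ and $|\alpha-u|\le\alpha+u\le2\cos(\phi/2)$. Hence $sX\ge st^2|Y|+2w\sin(\phi/2)\ge st^2|Y|+w\phi$. By \eqref{eq:cell} and \eqref{eq:psd},
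\[
\tau\le-s(Y+t^2|Y|)\le\frac{s(1-t^2)}2=\frac{t(1-t^2)}{1+t^2}\le\frac13 .
\]
The last step follows from $t^2\ge t-1/4$ and $3t^3\ge9t/4-3/4$. This contradicts $\tau\ge\tau_0$.
\end{proof}

\begin{lemma}[comparison from below]\label{le:low}
Let $\tau\ge\tau_0$, $0\le a<1$, $\ell(a)\le V\le W\le U\le a$ and $W\le\bar\ell(a)$. If some cell satisfies
\[
\alpha,\beta\ge a,\qquad u\ge U,\qquad v\ge V,\qquad \rho\ge W\ge w,
\]
then $\tau\le T(a;U,W,V)$.
\end{lemma}
\begin{proof}
We have $\rho<1$ because $w<1$. Put $G_0(\rho)=G(\rho;a,U,a,V)$. Let $G_-=G_0$ if $\rho a\le V$, and $G_-=\min\{G_0,a^2s\}$ otherwise.

\emph{Step 1: it suffices to prove $G\ge G_-$.} For $\rho\ge W$, with $X,Y$ evaluated at $(a,U,a,V)$,
\[
\frac{d}{d\phi}(W\phi-G_0)=W-X+Y\ge W-\frac{a(a+W)}{1+W}=\frac{W(W+\eta)-a^2}{1+W}\ge0,
\]
since $W(W+\eta)\ge a(1-0.4\eta)^2\ge a^2$. The function $W\phi-a^2s$ is also nondecreasing in $\phi$, and for $a>0$ it equals $W\phi-G_0$ at $\rho=V/a\ge W$. Hence $W\phi-G_-\le(1-W)T(a;U,W,V)$ for all $\rho\in[W,1)$. On the other hand, \eqref{eq:cell} gives $\tau(1-W)\le W\phi-G$.

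\emph{Step 2: a descending path.} Suppose that $G<G_-$. Keeping $\rho$ fixed, we move $(\alpha,u,\beta,v)$ continuously within the orthant $\Omega=(a,U,a,V)+\R^4_+$, without increasing $G$, in such a way that $G\to-\infty$.

First lower $\alpha$ and $u$ by equal amounts until one reaches its bound, and do the same with $\beta$ and $v$. This keeps $Y$ fixed and does not increase $X$. We cannot now have $(u,v)=(U,V)$, since the last form in \eqref{eq:G} would give $G\ge G_0$. If $\alpha=\beta=a$, the second form in \eqref{eq:G} shows that $\rho a>V$ and that $u-\rho a$ and $v-\rho a$ have opposite signs. In that case we lower the variable in the negative factor to its bound.

We have reached either $(\alpha,v)=(a,V)$ or $(\beta,u)=(a,U)$. The two cases are treated alike, so consider the first. Then
\begin{equation}\label{eq:mixed}
0>s(G-G_0)=(u-U)(V-\rho a)+(\beta-a)(a-\rho u).
\end{equation}
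Since $u\le1$ and $V\ge a^2$, this forces $\rho>a$, that is, $\phi<\psi$. The right side of \eqref{eq:mixed} is concave along the ray from the vertex of $\Omega$ through the current point, and it vanishes at the vertex. Continuing outward along this ray, $G$ decreases to $-\infty$.

\emph{Step 3: the contradiction.} Put $\bar w=\bar\ell(a)$, $g=a\ell(a)$ and $R=(1+\bar w)/2$. Let $\omega_1,\omega_2$ correspond to $(\bar w,g)$ as in \eqref{eq:H}, so that $g=R\cos^2(\omega_1/2)$ and $\bar w=R\cos\omega_2$. At the start of the path $X-Y\le R$, by \eqref{eq:psd}. Along it $X\ge0$ and $X+Y\to-\infty$. So the path contains a point with $X-Y=R$. We claim that at this point
\begin{equation}\label{eq:far}
X+Y\ge R\cos(\omega_1-\phi).
\end{equation}
This is clear if $Y\ge0$. Otherwise suppose that $\alpha>u$ and $v>\beta$, the opposite case being similar. Write $X=R\cos^2\sigma$ and $-Y=R\sin^2\sigma$ with $\sigma\in[0,\pi/2]$. By Cauchy--Schwarz,
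\[
2\sqrt R\cos(\sigma+\phi/2)=\sqrt{(\alpha+u)(\beta+v)}-\sqrt{(\alpha-u)(v-\beta)}\ge2\sqrt{u\beta}\ge2\sqrt g .
\]
Thus $0\le2\sigma\le\omega_1-\phi$, and \eqref{eq:far} follows from $X+Y=R\cos2\sigma$. For the original cell we obtain
\[
\tau(1-\bar w)\le\bar w\phi-G\le f(\phi):=\bar w\phi-R\sin\phi\cos(\omega_1-\phi).
\]
Since $f'(\phi)=R(\cos\omega_2-\cos(\omega_1-2\phi))$, the maximum of $f$ on $[0,(\omega_1+\omega_2)/2]$ is attained at $(\omega_1-\omega_2)/2$ and equals $H(\bar w,g)$. This interval contains $[0,\psi]$. Indeed, $\omega_2\le\omega_1$ and $\cos\omega_2\le\cos^2(\omega_2/2)$ give
\[
\cos\frac{\omega_1+\omega_2}2\le\frac{\cos(\omega_1/2)\cos\omega_2}{\cos(\omega_2/2)}\le\sqrt{\frac gR\cos\omega_2}=\frac{\sqrt{g\bar w}}{R}\le\sqrt g\le a .
\]
Hence $\tau(1-\bar w)\le H(\bar w,g)$, which contradicts Lemma~\ref{le:num}(c).
\end{proof}

\begin{proposition}\label{pr:conv}
If $\tau>\tau_c$, then $K_{k,k+1}\to1$.
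\end{proposition}
\begin{proof}
Put $m_j=\liminf_kK_{k,k+j}\ge0$ and $c_j=\min_{i\le j}m_i$, and suppose that $a=c_1<1$. We show that $c$ is a $\tau$-barrier, contrary to \eqref{eq:tauc}.

By \eqref{eq:adj}, $a\ge\Phi(a,c_2)$, which is $\tau_1(c)\ge\tau$. By Lemma~\ref{le:num}(a), $c_2\le a-0.184\eta<a$. By compactness, for each $i\ge2$ there is a cell with
\begin{equation}\label{eq:limcell}
\alpha,\beta\ge a,\qquad u\ge m_{i-1},\qquad v\ge m_{i+1},\qquad\rho\ge m_i=w .
\end{equation}
A limit of such cells has $\alpha,\beta\ge a$ and $u,v,\rho\ge c_\infty=w$. If $c_\infty<\ell(a)$, write $c_\infty=\ell(a')$ with $0\le a'<a$. Lemma~\ref{le:low} gives $\tau\le T(a';c_\infty,c_\infty,c_\infty)$, contrary to Lemma~\ref{le:num}(b). So $c$ is a profile.

Finally, for $j\ge2$ we have $c_j=m_i$ for some $2\le i\le j$. Lemma~\ref{le:low}, applied to \eqref{eq:limcell} with $(U,W,V)=(c_{j-1},c_j,c_{j+1})$, gives $\tau_j(c)\ge\tau$.
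\end{proof}

We next show that a barrier traps the covariances.

\begin{lemma}[comparison from above]\label{le:up}
Let $c$ be a $\tau$-barrier with $a\le0.68$, and let $m\in[0,c_\infty]$ satisfy
\begin{equation}\label{eq:U}
\Big(\Big(a-\frac m{c_2}\Big)^+\Big)^2\le\eta\Big(\frac{c_\infty}{c_2}-a\Big),\qquad
(a+c_2)\Big(1+\frac a{c_\infty}\Big)\le2\sqrt{(1+c_\infty)(1+m)} .
\end{equation}
Let $j\ge2$, $\rho\in[m,c_j]$, $\alpha,\beta\in[m,a]$, $v\in[m,c_{j+1}]$ and $u\in[m,\bar u]$, where $\bar u=c_{j-1}$ if $j\ge3$ and $\bar u=a-(c_2-\rho)/2$ if $j=2$. Then $(\tau+G)/(\tau+\phi)\le c_j$.
\end{lemma}
\begin{proof}
Write $(U,W,V)=(c_{j-1},c_j,c_{j+1})$. The first condition in \eqref{eq:U} persists when $c_2$ is decreased. Since $\bar u\ge\rho$, it gives
\begin{equation}\label{eq:U1}
((\rho a-m)^+)^2\le(\bar u-\rho a)(V-\rho a)\le(a-\rho\bar u)(a-\rho V),
\end{equation}
and all four factors are nonnegative.

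We claim that $G\le G(\rho;a,\bar u,a,V)$. Raise $\alpha$ and $u$ by equal amounts until one reaches its upper bound, and do the same with $\beta$ and $v$. This does not decrease $G$. If now $\alpha=\beta=a$, the claim follows from \eqref{eq:U1} and the second form in \eqref{eq:G}. If $(u,v)=(\bar u,V)$, it follows from \eqref{eq:U1} and the last form. If $(\alpha,v)=(a,V)$, then $sG$ has partial derivatives $V-\rho\beta\ge0$ and $a-\rho u\ge0$ in $u$ and $\beta$. The remaining case is similar.

Let $G_0$ be as in Lemma~\ref{le:low}, and put $\phi_0=\arccos W\le\phi$ and $t_0=\tan(\phi_0/2)$. We have
\[
2G_0(\rho)=t(a+U)(a+V)+\frac{(a-U)(a-V)}t,\qquad 0\le t-t_0\le\frac{\phi-\phi_0}{\sqrt{(1+W)(1+\rho)}} .
\]
With the second condition in \eqref{eq:U}, these give
\[
G_0(\rho)-G_0(W)\le W(\phi-\phi_0)\,\frac{a+U}{a+c_2}.
\]
For $j\ge3$ the last fraction is at most one. For $j=2$ the right side exceeds $W(\phi-\phi_0)$ by at most
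\[
(\phi-\phi_0)\frac{a-W}2\le\frac{0.2a\eta(W-\rho)}{\sin\phi_0}\le0.3a\eta(W-\rho),
\]
while replacing $U=a$ by $\bar u$ lowers $G_0$ by $(W-\rho)(V-\rho a)/(2s)\ge0.3a\eta(W-\rho)$. In both cases $G\le G_0(W)+W(\phi-\phi_0)\le W\phi-\tau(1-W)$, as required.
\end{proof}

\begin{proposition}\label{pr:trap}
If $\tau\le\tau_c$, then $K_{k,k+1}\le0.68$ for all $k\ge1$.
\end{proposition}
\begin{proof}
Using Lemma~\ref{le:num}(d) and (e), we choose a $\tau$-barrier $c$ and a number $m$ satisfying \eqref{eq:U}.
\begin{enumerate}
\item[(A)] If $\tau\le0.29$, take $a=\tau/0.58$, $c_j=a-a\eta/3$ for $j\ge2$, and $m=0$. Then \eqref{eq:U} follows from $a\le\eta$ and $25a/6\le2\sqrt{1+2a/3}$.
\item[(B)] If $0.29<\tau\le\tau_0$, take $c=c^\circ$ and $m=0.155$. After rounding, \eqref{eq:U} reads $0.1240\le0.1278$ and $2.564\le2.670$.
\item[(C)] If $\tau_0<\tau\le\tau_c$, take the barrier of Lemma~\ref{le:num}(e) and $m=0.24$. By Lemma~\ref{le:num}(a) it suffices to check \eqref{eq:U} with $c_2=\bar\ell(a)$ and $c_\infty=\ell(a)$. On $[0.46,0.68]$ the function $\ell/\bar\ell-a$ decreases and $(a+\bar\ell)(1+a/\ell)/\sqrt{1+\ell}$ increases. So the worst case is $a=0.68$, where \eqref{eq:U} reads $0.0863\le0.0878$ and $2.794\le2.810$.
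\end{enumerate}
In (A) and (B) we have $m\le\epsilon\le c_\infty$. In (C) we have $0.179\le\epsilon\le0.2$ and $c_\infty\ge0.36$.

We prove by induction on $l\ge2$ that $m\le K_{ki}\le c_{i-k}$ for $2\le k<i\le l$. Together with $K_{12}=\epsilon$, this proves the proposition. Assume the statement for $l$. Call $y\in\mathcal G$ admissible if
\[
\E r_1y=\epsilon,\qquad m\le\E r_ky\le c_{l+1-k}\quad(2\le k\le l),
\]
and, in case (C), also $\E r_ly\ge0.29$. The admissible set is closed. It is nonempty, since some linear combination of $Z_0$ and $r_1$ has covariance $\epsilon$ with $r_1$ and $c_\infty$ with every $r_k$, $k\ge2$. Now $r_{l+1}$ is the fixed point of the contraction
\[
y\mapsto y'=\sqrt\epsilon Z_0+\sqrt\theta J(\sgn(r_l)y),
\]
so it suffices to show that this map preserves admissibility.

We have $\E r_1y'=\epsilon$. For $1\le k<l$, Lemma~\ref{le:gauss} applied to $(r_k,r_{k+1},r_l,y)$ gives
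\[
\E r_{k+1}y'=(1-\lambda)\,\E r_{k+1}y+\lambda\hat w,\qquad\hat w=\frac{\tau+G}{\tau+\phi},\qquad\lambda=\frac{\tau+\phi}{\tau+\pi/2}\in(0,1].
\]
It remains to check that $\hat w$ obeys the bounds required of $\E r_{k+1}y$. Put $j=l-k$.

If $j=1$, then $\hat w=\Phi(\rho,v)$ lies between $\Phi(0,0)=\epsilon$ and $\Phi(a,c_2)\le a$. In case (C) it is at least $\Phi(0.179,0.179)\ge0.29$.

If $j\ge2$, $k=1$ and we are in case (C), then $\rho=\alpha=v=\epsilon$. Hence $G=\epsilon(\beta+u-\beta u-\epsilon^2)/s\in[0.075,0.2]$ and $\phi\in[1.369,1.391]$. Thus $0.24\le\hat w\le0.34\le c_j$.

In all other cases Lemma~\ref{le:up} gives $\hat w\le c_j$. Its hypothesis on $u$ for $j=2$ holds by \eqref{eq:adj}:
\[
u=\Phi(\alpha,\rho)\le\Phi(a,\rho)\le a-(c_2-\rho)\frac{\sin\psi}{\tau+\psi}\le a-\frac{c_2-\rho}2,
\]
because $2\sin\psi\ge0.4+\psi$ on $[0.82,\pi/2]$. For the lower bound we need $\tau(1-m)+G\ge m\phi$. The function $sG$ is affine in each of $\alpha,u,\beta,v\in[m,a]$, and checking the vertices gives
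\[
sG\ge\min\{2(1-\rho)m^2,\ 2ma-\rho(a^2+m^2)\}.
\]
We conclude as follows.
\begin{enumerate}
\item[(A)] Here $G\ge-a^3/s\ge-0.29a\ge-\tau$.
\item[(B)] Here $\tau(1-m)\ge0.245$. If $\rho\le0.46$, then $G\ge0$ and $m\phi\le0.244$. If $0.46\le\rho\le0.5577$, then $G\ge-0.05$ and $m\phi\le0.17$.
\item[(C)] Here $\tau(1-m)\ge0.26$. If $0.24\le\rho\le0.47$, then $G\ge0.06$ and $m\phi\le0.32$. If $0.47\le\rho\le0.6212$, then $G\ge0$ and $m\phi\le0.26$.
\end{enumerate}
This completes the induction.
\end{proof}

\subsubsection{Finite termination and proof of the main theorem}

Lemma~\ref{le:couple} covers a fixed number of steps. The next lemma holds for all steps at once. Put $e_k=\|(z_*)_{E_k}\|^2/n$.

\begin{lemma}\label{le:finite}
For every $\varepsilon_0>0$ there is $L$ such that, for large $n$, with probability at least $1-\varepsilon_0$,
\[
|E_k|/n\le Le_k^{1/3}\qquad\text{and}\qquad e_{k+1}\le Le_k^{5/4}\qquad\text{for all }k.
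\]
\end{lemma}
\begin{proof}
Fix a diagonal sign matrix $D$ whose positive and negative index sets $S_+,S_-$ both have at least $n/3$ elements. Put $z=(I-CD)^{-1}d$ and $B=(I-CD)^{-1}C$. Let $\Delta$ be the diagonal matrix obtained by averaging the diagonal of $B$ over $S_+$ and over $S_-$. Let $\mathcal A_D$ be the event that
\begin{align}
\|z_E\|^2&\ge\tfrac13\sigma^2(|E|/n)^3\|z_{S_\pm}\|^2&&\text{for all }E\subset S_\pm,\label{eq:small}\\
\|(B-\Delta)_{E'E}\|^2&\le L\,\tfrac jn\log\tfrac{en}j&&\text{for all }1\le j\le n\text{ and }|E|,|E'|\le j.\label{eq:rip}
\end{align}
The law of $(z,B)$ is invariant under orthogonal changes of basis within $S_+$ and $S_-$. So $z_{S_\pm}$, if nonzero, has the direction of a standard Gaussian vector. Such a vector has squared norm at most $n$ with high probability. Its $j$-th smallest absolute coordinate is below $\sigma j/n$ with probability at most $\binom nj(\sigma j/n)^j\le(e\sigma)^j$. Thus \eqref{eq:small} fails with probability $O(\sigma)+o(1)$.

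Next, $\|B\|$ is bounded, and $\Delta$ is the average of the conjugates of $B$ by $SO(|S_+|)\times SO(|S_-|)$. By Theorem~\ref{th:conc}, $\PP(|x^\top(B-\Delta)y|>\delta)\le2e^{-n\delta^2/L}$ for fixed unit vectors $x,y$. A union bound over $1/4$-nets, with at most $\binom nj^29^{2j}$ pairs for each $j$, gives \eqref{eq:rip} with high probability. So we can arrange $\PP(\mathcal A_D^c)\le\varepsilon_0/2$, uniformly in $D$.

We transfer this bound to the random matrix $D_*$. For a diagonal sign matrix $\Sigma$, the map $(C,d)\mapsto(\Sigma C\Sigma,\Sigma d)$ preserves the law of the data and the event $\mathcal A_D$, and it sends $z$ to $\Sigma z$. Hence
\[
\PP(\mathcal A_D^c\text{ and }Dz>0)\le2^{-n}\PP(\mathcal A_D^c).
\]
By Lemma~\ref{le:couple}, with high probability both sign classes of $z_*$ have at least $n/3$ elements and carry squared norm at least $n/3$. In that case $D_*z_*>0$ almost surely, because for each $D$ a nonzero $z_{S_\pm}$ almost surely has no zero coordinate. Summing over $D$, we see that these properties and $\mathcal A_{D_*}$ hold together with probability at least $1-\varepsilon_0$. We work on this event and take $D=D_*$. Then \eqref{eq:small} gives the first assertion.

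Let $y=(D_k-D)z_{k+1}$, which is supported on $E_k$. By \eqref{eq:err}, $\|y\|^2\le Lne_k$ and $e_{k+1}\le Le_k$. By \eqref{eq:ave},
\begin{equation}\label{eq:onsager}
z_{k+1}-\Delta y=z_*+(B-\Delta)y .
\end{equation}
If $D'$ is $D$ with its $i$-th sign reversed, then $1+2D_{ii}B_{ii}=\det(I-CD')/\det(I-CD)>0$. Averaging gives $1+2D_{ii}\Delta_{ii}>0$. So the left side of \eqref{eq:onsager} has the same signs as $z_{k+1}$, and therefore $|z_*|\le|(B-\Delta)y|$ on $E_{k+1}$. Both $E_k$ and $E_{k+1}$ have at most $Lne_k^{1/3}$ elements. Now \eqref{eq:rip} and the bound $x\log(e/x)\le Lx^{3/4}$ on $(0,1]$ give $e_{k+1}\le Le_k^{1/4}e_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bounds on $\theta_c$ follow from Lemma~\ref{le:num}(e). Let $\delta_k=\|r_k-r_*\|$, and let $\phi_k$ be the angle between $r_k$ and $r_*$, so that $\delta_k\le\phi_k\le\pi\delta_k/2$. By Lemmas~\ref{le:couple} and~\ref{le:gauss}, for fixed $k$ we have, in probability,
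\begin{equation}\label{eq:ek}
e_k\to\E[r_*^2\mathbf 1_{\{r_kr_*<0\}}]=(\phi_k-\sin\phi_k\cos\phi_k)/\pi .
\end{equation}
The limit lies between two positive constant multiples of $\delta_k^3$. Also $\|z_*\|^2/n\to1$, so $\|x_*\|$ is of order $\sqrt n$. From \eqref{eq:limit},
\begin{align*}
r_{k+1}-r_*&=\sqrt\theta J\big(\sgn(r_k)(r_{k+1}-r_*)+(\sgn(r_k)-\sgn(r_*))r_*\big)\\
&=\sqrt\theta J\big(\sgn(r_k)(r_{k+1}-r_k)+|r_k|-|r_*|\big).
\end{align*}
The two forms give, respectively,
\begin{equation}\label{eq:local}
\delta_{k+1}\le L\delta_k^{3/2},\qquad (1-\sqrt\theta)\delta_k\le2\|r_{k+1}-r_k\| .
\end{equation}

(i) By Proposition~\ref{pr:conv} and \eqref{eq:local}, $\delta_k\to0$, and then $\delta_k\le L\exp(-(3/2)^k/L)$. The first assertion follows from \eqref{eq:ek} and \eqref{eq:err}. For the second, fix $\varepsilon_0$ and the constant $L$ of Lemma~\ref{le:finite}. By \eqref{eq:ek} there is a fixed $k_0$ such that $L^4e_{k_0}\le1/2$ with high probability. On the event of that lemma, $L^4e_k\le2^{-(5/4)^{k-k_0}}$ for $k\ge k_0$. Hence $|E_k|<1$, and so $x_{k+1}=x_*$, for all $k\ge\log\log n/\log(5/4)+O(1)$. Since $1/\log(5/4)<5$ and $\varepsilon_0$ is arbitrary, (i) is proved.

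(ii) By Proposition~\ref{pr:trap}, $\delta_k+\delta_{k+1}\ge\|r_{k+1}-r_k\|\ge0.8$. With \eqref{eq:local} this gives $\inf_k\delta_k>0$, and the error bound follows from \eqref{eq:ek} and \eqref{eq:err}. By Lemma~\ref{le:couple}, the fraction of sign changes tends to $\arccos(K_{k,k+1})/\pi\ge\arccos(0.68)/\pi>1/4$.
\end{proof}

The next proposition places some spectra on each side of the threshold.

\begin{proposition}\label{pr:spec}
We have $\theta<\theta_c$ if $\mu([\lambda_0,320\lambda_0])=1$ or $\mu([\lambda_0,6\lambda_0])\ge3/4$ for some $\lambda_0>0$. We have $\theta>\theta_c$ if $\mu$ gives mass $1/2$ to each of the points $1$ and $\kappa$, where $\kappa\ge420$.
\end{proposition}
\begin{proof}
The function $f(\lambda)=(\gamma-\lambda)/(\gamma+\lambda)=\tanh(\frac12\log(\gamma/\lambda))$ has mean zero. If $\mu$ is supported in $[\lambda_0,\kappa\lambda_0]$, then
\[
\theta\le f(\lambda_0)\,|f(\kappa\lambda_0)|\le\tanh^2\Big(\frac{\log\kappa}4\Big)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,
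\]
with equality for equal masses at the endpoints. The right side is below $0.80$ for $\kappa=320$ and above $0.821$ for $\kappa\ge420$. If $\mu([\lambda_0,6\lambda_0])\ge3/4$, the zero mean forces $f(6\lambda_0)\le1/3$ and $f(\lambda_0)\ge-1/3$, so $\lambda_0/2\le\gamma\le12\lambda_0$. Then $|f|\le11/13$ on the interval, and $\theta\le\frac34(11/13)^2+\frac14<0.79$.
\end{proof}

\begin{remark}\rm
The test matrices of \cite{BFN} have eigenvalues $1+\beta\sigma_i$, where the $\sigma_i$ asymptotically follow the quarter-circle law on $[0,1]$. This law gives mass more than $3/4$ to $[1/6,1]$. So these spectra have $\theta<\theta_c$ for every fixed $\beta>0$, however large. The right-hand sides in \cite{BFN} are computed from a prescribed solution, so those experiments are close to, but not instances of, Problem~\ref{pb:qp}.
\end{remark}

\section{Numerical inequalities}\label{sec:num}

This section proves Lemma~\ref{le:num}. The only computations needed are evaluations of elementary functions at the points indicated.

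For $z=1-\cos\phi\in[0,1]$ define $\nu$ by $\phi\cot(\phi/2)=2-z\nu(z)/3$. The Taylor series of $\sqrt{1-x^2}\arcsin x$ gives
\[
\nu(z)=\sum_{i\ge0}\nu_iz^i=1+\frac z5+\frac{2z^2}{35}+\cdots,\qquad\frac{\nu_{i+1}}{\nu_i}=\frac{i+1}{2i+5}.
\]
Thus $1+z/5\le\nu(z)\le\nu(1)<1.29$. For $z\le0.41$ we also have $\nu'(z)\le\frac15+\frac{4z}{35(1-z/2)}\le\nu(z)/4$.

Write $c_2=a-\xi_2a\eta$ and $(U,W,V)=(a-\xi_-a\eta,\ a-\xi a\eta,\ a-\xi_+a\eta)$. Direct substitution gives
\begin{equation}\label{eq:t1}
\tau_1=\sqrt{\frac{\eta}{1+a}}\Big[a\Big(1-\frac{\nu(\eta)}3\Big)+(1+a)\frac{a-c_2}\eta\Big]
=a\sqrt\eta\ \frac{1-\nu(\eta)/3+\xi_2(1+a)}{\sqrt{1+a}}
\end{equation}
and
\begin{equation}\label{eq:T}
T=a\sqrt\eta\,\frac N\Gamma,\qquad N=2-2\xi-\Pi+a\Big(\xi_-+\xi_+-\frac{\xi_-\xi_+}{1+a\xi}\Big),
\end{equation}
where $\Gamma=\sqrt{(1+a\xi)(1+W)}$ and $\Pi=\frac13(1-\xi\eta)(1+a\xi)\,\nu(1-W)$.

\medskip\noindent\emph{Part (a).} If $a-c_2\le0.184\eta$, then \eqref{eq:t1} gives
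\[
\tau_1\le\sqrt{\frac{1-a}{1+a}}\,\Big(0.184+0.784a+\frac{a^2}{15}\Big).
\]
Both factors are log-concave on $[0,1)$. The logarithmic derivative of the product is positive at $0.52$. At $0.53$ it lies in $(-0.01,0)$, and the product equals $0.34266\ldots$ there. So the maximum is below $\tau_0$.

\medskip\noindent\emph{Part (b).} Here $\xi_-=\xi=\xi_+=0.4$ and $\Gamma^2=1+a+0.64a^2+0.16a^3$. From $\nu(z)\ge1+z/5$,
\[
3\Pi\ge0.72+0.696a+a^2(0.0672-0.0704a-0.0128a^2).
\]
Hence $N\le0.96+\sigma a$, with $\sigma=0.443$ on $[0,0.7]$ and $\sigma=0.46$ on $[0.7,1]$. The function $a\sqrt\eta\,(0.96+\sigma a)/\Gamma$ is log-concave on $(0,1)$, since $(-\log\Gamma)''\le\frac12(1.28)^2<1\le-(\log a)''$. For $\sigma=0.443$, its value at $0.64$ is $0.34247\ldots$ and its logarithmic derivative there lies in $(0,0.012)$. For $\sigma=0.46$, its value at $0.7$ is $0.3417\ldots$ and its derivative there is negative. So it is below $\tau_0$ on the respective intervals.

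\medskip\noindent\emph{Part (c).} We have $H=\frac{1+w}4F(\cos\omega_1,\cos\omega_2)$, where
\[
F(y_1,y_2)=\int_{y_1}^{y_2}\frac{y_2-y}{\sqrt{1-y^2}}\,dy .
\]
With $s_i=\sqrt{1-y_i^2}$, the second derivatives are $F_{11}=(1-y_1y_2)/s_1^3$, $F_{12}=-1/s_1$ and $F_{22}=1/s_2$. Since $1-y_1y_2\ge s_1s_2$, the function $F$ is convex. Hence so is $H$, which is the perspective of $F$ composed with an affine map. Moreover,
\[
\partial_gH=F_1\le0,\qquad 4\,\partial_wH=F-(1+y_1)F_1+(2-y_2)F_2\ge0 .
\]
So the set of $(w,g)$ with $H\le0.3425(1-w)$ is convex, and it is stable under decreasing $w$ or increasing $g$ within the domain. It contains the points $(w_i,g_i)$ of Table~\ref{tab}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|c|ccccccccc|}
\hline
$a_i$&0&0.1&0.3&0.46&0.6&0.68&0.78&0.9&1\\
$w_i=\bar\ell(a_i)$&0&0.064&0.216&0.36064&0.5264&0.62112&0.73952&0.8816&1\\
$g_i$&0&0&0.05&0.15&0.299&0.401&0.547&0.759&1\\
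$d_i=a_i\ell(a_i)-g_i$&0&0.0064&0.0148&0.0159&0.0034&0.0022&0.0079&0.0186&0\\
$H(w_i,g_i)/(1-w_i)$&0.250&0.340&0.336&0.335&0.341&0.342&0.338&0.311&--\\
\hline
\end{tabular}
\caption{Interpolation points for part (c). The last two rows are rounded, and $H(1,1)=0$.}\label{tab}
\end{table}

The convex function $\bar\ell$ lies below the broken line through the points $(a_i,w_i)$. It remains to see that $a\ell(a)=0.6a^2+0.4a^3$ lies above the broken line through the points $(a_i,g_i)$. This is trivial on $[0,0.1]$. At the point of $[a_i,a_{i+1}]$ with relative position $x\in[0,1]$, the difference is at least
\[
(1-x)d_i+xd_{i+1}-(0.6+1.2a_{i+1})(a_{i+1}-a_i)^2x(1-x).
\]
This is nonnegative when $(\sqrt{d_i}+\sqrt{d_{i+1}})^2\ge(0.6+1.2a_{i+1})(a_{i+1}-a_i)^2$, which holds on each of the other seven intervals.

\medskip\noindent\emph{Part (d).} For $c^\circ$ we find, to four decimals, $\tau_1=0.3436$, $\tau_2=0.3436$, $\tau_3=0.3443$ and $\tau_j=0.3515$ for $j\ge4$. For the second profile, \eqref{eq:t1} gives
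\[
\tau_1/a\ge0.57\sqrt{\eta/(1+a)}+\tfrac13\sqrt{1-a^2}\ge0.61 .
\]
In \eqref{eq:T} we have $\xi=\xi_+=1/3$ and $\xi_-\in\{0,1/3\}$. Hence $\Pi\le0.287(1+a)$, $N\ge1.046+0.046a$ and $\Gamma\le1.286$. So for $j\ge2$ and $a\le1/2$,
\[
\tau_j/a\ge\sqrt\eta\,(1.046+0.046a)/1.286\ge0.58 .
\]

\noindent\emph{Part (e).} By (d), $\tau_c\ge\tau_0$. Let $c$ be a $\tau$-barrier with $\tau\ge\tau_0$. By (a), $\ell(a)\le a-0.184\eta$, so $a\ge0.46$. Suppose that $a>0.68$, and write $c_j=a-\xi_ja\eta$. We keep the $\xi_j$ fixed, lower $a$ to $0.68$, and show that no $\tau_j$ decreases. In this range
\[
(\log(a\sqrt\eta))'=-\frac{3a-2}{2a\eta}\le-0.0919 .
\]

For $j=1$ we have $\nu(\eta)\le1.08$ and $\nu'(\eta)\le0.27$. So the logarithmic derivative of the last fraction in \eqref{eq:t1} is at most
\[
\frac{0.49}{0.64+0.4(1+a)}-\frac1{2(1+a)} .
\]
This expression increases with $a$ and is below $0.091$ at $a=1$. Hence $\tau_1$ does not decrease as $a$ is lowered. Applying (a) at $a=0.68$ now shows that $\xi_2\ge0.184/0.68>1/4$.

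For $j\ge2$ we therefore have $1/4\le\xi\le0.4$, $0\le\xi_-\le\xi\le\xi_+\le0.4$ and $1-W\le0.41$. Differentiating in $a$, with $W'=1+\xi(2a-1)$, we get
\[
\Pi'\ge\tfrac13\big(2\xi-\tfrac14(1+\xi)^2\big)\ge0.4\xi-0.07,\qquad
N'\le\xi_-+\xi_+-\tfrac12\xi_-\xi_+-\Pi'\le0.47+0.4\xi,
\]
\[
\frac{\Gamma'}\Gamma=\frac12\Big(\frac\xi{1+a\xi}+\frac{W'}{1+W}\Big)\ge0.35\xi+0.31 .
\]
Whenever $T\ge\tau_0$ we have $N\ge1.2$, because $a\sqrt\eta\le0.385$ and $\Gamma\ge1.36$. In that case
\[
T'/T\le(0.47+0.4\xi)/1.2-0.35\xi-0.40<0 .
\]
So $\tau_j$ stays at least $\tau$ as $a$ is lowered.

The supremum in \eqref{eq:tauc} may thus be restricted to profiles with $0.46\le a\le0.68$. These form a compact set in the product topology, and $\inf_j\tau_j$ is upper semicontinuous, so the supremum is attained. Finally, for $a\le0.68$, \eqref{eq:t1} gives
\[
\tau_1\le a\sqrt\eta\ \frac{1+7a/15}{\sqrt{1+a}}\le0.385\cdot1.017<0.392 .
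\]
This completes the proof of Lemma~\ref{le:num}.\hfill$\Box$

\section{Conclusions}\label{sec:con}

For quadratic programs over orthogonally randomized simplicial cones, the semi-smooth Newton method started at random has a dimension-independent iteration count exactly when $\theta<\theta_c$. In this model the conjecture of \cite{BFN} therefore holds on a large class of spectra, and the boundary of that class is determined. The deciding quantity is the mean square of the traceless Cayley transform of $M$, whereas the worst-case norm conditions depend on the extreme eigenvalues.

Some questions remain open. Above the threshold we proved that the iteration count tends to infinity, but not how fast, nor whether the method eventually enters a cycle. Our results are asymptotic in $n$ and assume a condition number bounded independently of $n$. They do not cover right-hand sides generated from a prescribed solution, for which the threshold may be different.

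\begin{thebibliography}{99}

\bibitem{AM} I.~Adler and N.~Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. {\em J. ACM}, 32:871--895, 1985.

\bibitem{ABH} N.~F. Armijo, Y.~Bello-Cruz, and G.~Haeser. On the convergence of iterative schemes for solving a piecewise linear system of equations. arXiv:2206.06945, 2022.

\bibitem{BBFN} J.~G. Barrios, J.~Y. Bello Cruz, O.~P. Ferreira, and S.~Z. N\'emeth. A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming. {\em J. Comput. Appl. Math.}, 301:91--100, 2016.

\bibitem{BFN} J.~G. Barrios, O.~P. Ferreira, and S.~Z. N\'emeth. A semi-smooth Newton method for solving convex quadratic programming problem under simplicial cone constraint. arXiv preprint, March 2015.

\bibitem{BG} I.~Ben Gharbia and J.~Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. {\em Math. Program.}, 134:349--364, 2012.

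\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. {\em Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{CCPV} M.~Celentano, C.~Cheng, A.~Pananjady, and K.~A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. arXiv:2507.19611, 2025.

\bibitem{CHR} F.~E. Curtis, Z.~Han, and D.~P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. {\em Comput. Optim. Appl.}, 60:311--341, 2015.

\bibitem{ENN} A.~Ek\'art, A.~B. N\'emeth, and S.~Z. N\'emeth. Rapid heuristic projection on simplicial cones. arXiv:1001.1928, 2010.

\bibitem{Fan} Z.~Fan. Approximate message passing algorithms for rotationally invariant matrices. {\em Ann. Statist.}, 50:197--224, 2022.

\bibitem{FN} O.~P. Ferreira and S.~Z. N\'emeth. Projection onto simplicial cones by a semi-smooth Newton method. {\em Optim. Lett.}, 9:731--741, 2015.

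\bibitem{GBRS} A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel. Solving piecewise linear systems in abs-normal form. {\em Linear Algebra Appl.}, 471:500--530, 2015.

\bibitem{HIK} M.~Hinterm\"uller, K.~Ito, and K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. {\em SIAM J. Optim.}, 13:865--888, 2002.

\bibitem{Lu} Y.~M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. {\em IEEE Trans. Inform. Theory}, 67:8264--8272, 2021.

\bibitem{MP} J.~Ma and L.~Ping. Orthogonal AMP. {\em IEEE Access}, 5:2020--2033, 2017.

\bibitem{Man} O.~L. Mangasarian. A generalized Newton method for absolute value equations. {\em Optim. Lett.}, 3:101--108, 2009.

\bibitem{Mec} E.~S. Meckes. {\em The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{RR} M.~Radons and S.~M. Rump. Convergence results for some piecewise linear solvers. arXiv:2012.02520, 2020.

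\bibitem{RSF} S.~Rangan, P.~Schniter, and A.~K. Fletcher. Vector approximate message passing. {\em IEEE Trans. Inform. Theory}, 65:6664--6684, 2019.

\end{thebibliography}
\end{document}
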